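\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{B}}
\newcommand{\T}{\boldsymbol{\mathcal{T}}}
\newcommand{\Z}{\boldsymbol{\mathcal{Z}}}
\newcommand{\A}{\boldsymbol{\mathcal{A}}}
\newcommand{\Aop}{\mathscr{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
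\newcommand{\bg}{\mathbf{g}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Tensor nuclear norm minimization with linear constraints:\\ short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang and Jiang proved that the nuclear norm of an $n_1\times n_2\times n_3$ tensor is the value of a semidefinite program supported on at most $n_1n_2n_3$ unit vectors. We give a short, self-contained proof. When rank-one terms are charged a quadratic cost, the semidefinite program is a change of variables in the definition of the norm, and one elimination step bounds the support. The proof needs no matrix nuclear norm, singular value decomposition or duality. We also reprove, at full strength, the guarantees for their two methods of minimizing the norm under linear constraints. Both follow from a single estimate, which in addition bounds the number of iterations that the adaptive method needs to reach a given relative accuracy.
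\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{prob:tnn}\tag{TNN-Min}
v^*:=\min\left\{\|\T\|_*:\ \T\in\R^{n_1\times n_2\times n_3},\ \Aop(\T)=\bb\right\}.
\end{equation}
Here $\|\cdot\|_*$ is the tensor nuclear norm, $\bb\in\R^d$, and $[\Aop(\T)]_\ell=\la\A_\ell,\T\ra$ for linearly independent tensors $\A_1,\dots,\A_d$. In particular, $\Aop$ maps onto $\R^d$. The best-known instance is tensor completion, in which each constraint reveals one entry \citep{YZ}. The problem is convex, but even evaluating its objective is NP-hard \citep{FL}.

\citet{CZJ} approach \eqref{prob:tnn} through semidefinite programming (SDP). Their main theorem (their Theorem~1) represents $\|\T\|_*$ exactly by an SDP with at most $n_1n_2n_3$ blocks, each attached to a unit vector. From it they develop a method with a fixed set of unit vectors and a method that generates the vectors adaptively. Our purpose is to simplify the proofs of the representation and of the guarantees for both methods.

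\subsection{Challenge, ideas and contributions}

\paragraph{Main challenges.}
The representation theorem has to connect rank-one decompositions with semidefinite blocks, and it has to bound the number of blocks. \citet{CZJ} make the connection through the matrix nuclear norm. They prove its SDP formula by a singular value decomposition (SVD) and a trace inequality, compare three intermediate problems, and return to rank-one terms by a second SVD. For the bound they import the existence of nuclear decompositions and the refinement of Carath\'eodory's theorem for connected sets.

The adaptive method raises a different difficulty: its dual iterates may be infeasible for the full dual problem. The existing proof bounds the iterates and extracts nested subsequences to show that feasibility is regained in the limit.

\paragraph{Sketch of the idea.}
For a unit vector $\x$, we charge the term $\x\otimes\y\otimes\z$ the cost $\frac12(\|\y\|^2+\|\z\|^2)$. This leaves the nuclear norm unchanged. If $\w$ stacks $\y$ on $\z$, the cost is half the trace of $\w\w^\top$, and $\y\z^\top$ is a block of the same matrix. Feasible points of the SDP are therefore just rank-one decompositions grouped by first factor, and there is no need to compute the best value of any block.

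For the two methods, let $\x^*$ be the direction in which a dual solution is largest, and let $\alpha$ be the cosine of the angle between $\x^*$ and the nearest line already in use. Multiplying the dual solution by $\alpha$ makes it fully feasible, so the current solution is optimal up to the factor $\alpha$. A $\tau$-hitting set has $\alpha\ge\tau$ by definition. In the adaptive method $\alpha\to1$, because a sphere contains no infinite uniformly separated set.

\paragraph{Contributions.}
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{An elementary proof of the finite SDP representation.} Theorem~\ref{thm:main} is proved from the definition of the norm. It uses the inequality $2ab\le a^2+b^2$, the factorization of a positive semidefinite matrix, a linear dependence and compactness.
\item \emph{One estimate for both methods.} Lemma~\ref{lem:sandwich} yields the approximation ratio (Theorem~\ref{thm:ratio}) and the convergence theorem (Theorem~\ref{thm:conv}). One application of the Hahn--Banach theorem in $\R^d$ replaces the separate appeals to norm duality, Sion's minimax theorem, linear programming duality and SDP duality.
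\item \emph{An iteration bound.} As a by-product, the adaptive method reaches relative accuracy $\varepsilon$ once the iteration count is at least $n_1(1+\sqrt{2/\varepsilon})^{n_1-1}$, whatever $n_2$, $n_3$, $\Aop$ and $\bb$ are (Proposition~\ref{prop:rate}).
\end{enumerate}
The statements of Theorems~\ref{thm:main}--\ref{thm:conv} and both methods are due to \citet{CZJ}.

\subsection{Related literature}

\emph{Nuclear decompositions and factorizations.}
The ingredients of our proof of Theorem~\ref{thm:main} are classical, and the simplification lies in the steps that it omits. For matrices, the quadratic cost and its link with SDP appear in \citet{SRJ} and \citet{RFP}; the SDP formula itself goes back to \citet{Fazel}. The elimination step is the one in the usual proof of Carath\'eodory's theorem. \citet{HV} use a similar rescaling of factors, and \citet[Proposition~4.3]{FL} apply elimination to extreme points of a unit ball to bound the nuclear rank. The shortest earlier route to Theorem~\ref{thm:main} that we know combines that proposition with the matrix SDP formula and an SVD. We keep its elimination step and prove it in place. Performed before minimizing, this step also shows that a minimizer exists.

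\emph{Sphere discretization and exchange methods.}
The alignment and rescaling argument in Lemma~\ref{lem:sandwich} comes from \citet[Lemma~3.2 and Section~3.3]{HJL}, who use it for a set that covers the whole sphere; see also \citet{HHJL}. We use it at the single point selected by the adaptive method, where no covering is needed. That method is an exchange method in the tradition of \citet{Kelley} and \citet{BF}, in which compactness arguments about separated points are standard. \citet[Theorem~3.1]{FGW} present the general convergence proof, which uses bounded iterates, equicontinuity and subsequences. Their Lemma~3.5 bounds the constraint violation by a squared distance to the grid, and is an analogue of Lemma~\ref{lem:sandwich} with a data-dependent constant. \citet{OC} obtain a data-dependent $O(1/t)$ rate for strongly convex objectives. \citet{CZJ} credit a 2026 paper of He et al.\ with a similar adaptive scheme for evaluating the norm. We know that paper only through their description.

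\subsection{Organization and notation}

Section~\ref{sec:sdp} proves the representation theorem and its dual form. Section~\ref{sec:fixed} treats a fixed discretization, Section~\ref{sec:adaptive} treats the adaptive method, and Section~\ref{sec:conclusion} concludes. The iteration bound is proved in the appendix.

We write $\Sph$ for the unit sphere of $\R^{n_1}$, $\|\cdot\|$ for the Euclidean norm, and $(\y;\z)$ for the column vector that stacks $\y\in\R^{n_2}$ on $\z\in\R^{n_3}$. For a tensor $\Z$ with slices $\mathbf Z_1,\dots,\mathbf Z_{n_1}$, put $\Z(\x):=\sum_j x_j\mathbf Z_j$, so that $\la\Z,\x\otimes\y\otimes\z\ra=\y^\top\Z(\x)\z$. A set $\Upsilon\subseteq\Sph$ is \emph{spanning} if it spans $\R^{n_1}$.

\section{SDP representation of the nuclear norm}\label{sec:sdp}

We begin with the norm and with a version of it in which the first factors are restricted. Attainment of the infima is not assumed.

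\begin{definition}[Tensor nuclear norm]
$\|\T\|_*$ is the infimum of $\sum_r|\mu_r|$ over all finite sums $\T=\sum_r\mu_r\,\x_r\otimes\y_r\otimes\z_r$ with unit vectors $\x_r,\y_r,\z_r$. \hfill$\triangleleft$
\end{definition}

\begin{definition}[$\Upsilon$-decomposition]
Let $\Upsilon\subseteq\Sph$. An \emph{$\Upsilon$-decomposition} of $\T$ is a finite sum
\[
\T=\sum_{r=1}^R\x_r\otimes\y_r\otimes\z_r,\qquad \x_r\in\Upsilon,\quad \w_r:=(\y_r;\z_r)\in\R^{n_2+n_3},
\]
in which the $\x_r$ may repeat. Its \emph{cost} is $\frac12\sum_r\|\w_r\|^2$. The infimum of these costs is denoted by $\|\T\|_\Upsilon$, and is $+\infty$ if there is no such sum. \hfill$\triangleleft$
\end{definition}

A term $\mu\,\x\otimes\y\otimes\z$ with unit factors can be written as $\x\otimes(\pm\sqrt{|\mu|}\,\y)\otimes(\sqrt{|\mu|}\,\z)$, at cost $|\mu|$. Conversely, normalizing a nonzero term $\x\otimes\y\otimes\z$ with $\x\in\Sph$ gives the coefficient $\|\y\|\|\z\|\le\frac12(\|\y\|^2+\|\z\|^2)$. Hence
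\begin{equation}\label{eq:norm}
\|\T\|_*=\|\T\|_{\Sph}\le\|\T\|_\Upsilon\qquad\text{for every }\Upsilon\subseteq\Sph.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{CZJ}}]\label{thm:main}
Every $\T\in\R^{n_1\times n_2\times n_3}$ admits a set $\Theta\subseteq\Sph$ with $|\Theta|\le n_1n_2n_3$ for which
\begin{equation}\label{eq:sdp}
\|\T\|_*=\min_{\bm\Lambda}\left\{\frac12\sum_{\x\in\Theta}\tr\bm\Lambda(\x):\
\T=\sum_{\x\in\Theta}\x\otimes\bm\Gamma(\x),\ \ \bm\Lambda(\x)\succeq\bm0\ \ \forall\,\x\in\Theta\right\},
\end{equation}
where $\bm\Lambda(\x)$ is a symmetric matrix of order $n_2+n_3$ and $\bm\Gamma(\x)$ is its upper right $n_2\times n_3$ block.
\end{theorem}

The following lemma is the change of variables behind the theorem.

\begin{lemma}\label{lem:gram}
For any finite $\Theta\subseteq\Sph$, the objective values of the feasible points in \eqref{eq:sdp} are exactly the costs of the $\Theta$-decompositions of $\T$.
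\end{lemma}

\begin{proof}
For $\w=(\y;\z)$, the matrix $\w\w^\top$ has trace $\|\w\|^2$ and upper right block $\y\z^\top$. So a $\Theta$-decomposition gives the feasible point $\bm\Lambda(\x)=\sum_{r:\,\x_r=\x}\w_r\w_r^\top$, whose objective value is the cost. Every feasible point arises in this way, because every positive semidefinite matrix is a finite sum of matrices $\w\w^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=n_1n_2n_3$. We claim that a $\Sph$-decomposition of $\T$ with more than $N$ terms can be shortened at no extra cost. This is clear if some $\w_r$ is zero, so assume that none is. The terms lie in a space of dimension $N$, so there are numbers $c_r$, not all zero, with
\[
\sum_r c_r\,\x_r\otimes\y_r\otimes\z_r=\bm0\qquad\text{and}\qquad\sum_r c_r\|\w_r\|^2\ge0,
\]
where the inequality is arranged by changing all signs if necessary. Some $c_r$ is then positive, and we scale so that $\max_r c_r=1$. Replace each $\w_r$ by $\sqrt{1-c_r}\,\w_r$. The sum is still $\T$, the cost does not increase, and one term vanishes. This proves the claim.

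By \eqref{eq:norm}, and after padding with zero terms, $\|\T\|_*$ is thus the infimum of the cost over $\Sph$-decompositions with exactly $N$ terms. Those of cost at most $\|\T\|_*+1$ form a nonempty compact set, so one of them has cost $\|\T\|_*$. Let $\Theta$ be the set of its first factors. By \eqref{eq:norm} no $\Theta$-decomposition is cheaper, and Lemma~\ref{lem:gram} gives \eqref{eq:sdp}.
\end{proof}

\begin{remark}
Taking the linear dependence among the vectors $\Aop(\x_r\otimes\y_r\otimes\z_r)\in\R^d$ instead shows that some optimal solution of \eqref{prob:tnn} needs at most $d$ directions. This is an instance of the representer theorems of \citet{Boyer}.
\end{remark}

\paragraph{The dual representation.}
The spectral norm $\|\mathbf M\|_\sigma$ of a matrix is the maximum of $\y^\top\mathbf M\z$ over unit vectors $\y,\z$. That of a tensor is $\|\Z\|_\sigma:=\max_{\x\in\Sph}\|\Z(\x)\|_\sigma$. For $\Upsilon\subseteq\Sph$, consider the constraints
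\begin{equation}\label{eq:lmi}
\begin{bmatrix}\I_{n_2}&\Z(\x)\\ \Z(\x)^\top&\I_{n_3}\end{bmatrix}\succeq\bm0\qquad\forall\,\x\in\Upsilon.
\end{equation}
Evaluated on $(\y;-\z)$, they say that $\y^\top\Z(\x)\z\le\frac12(\|\y\|^2+\|\z\|^2)$ for all $\x\in\Upsilon$ and all $\y,\z$. In words, the inner product of $\Z$ with any single term is at most the cost of that term. Normalizing $\y,\z$ gives the first equivalence below, and summing over terms gives the second:
\begin{equation}\label{eq:polar}
\eqref{eq:lmi}\quad\Longleftrightarrow\quad\|\Z(\x)\|_\sigma\le1\ \ \forall\,\x\in\Upsilon
\quad\Longleftrightarrow\quad\la\Z,\T\ra\le\|\T\|_\Upsilon\ \ \forall\,\T.
\end{equation}
Define the dual problem
\[
\mathrm D(\Upsilon):\qquad\max_{\bm\lambda\in\R^d,\,\Z}\Big\{\bm\lambda^\top\bb:\ \Z=\sum_{\ell=1}^d\lambda_\ell\A_\ell\ \text{ satisfies \eqref{eq:lmi}}\Big\}
\]
and the value
\[
v(\Upsilon):=\inf\{\|\T\|_\Upsilon:\ \Aop(\T)=\bb\}.
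\]
By \eqref{eq:norm}, $v(\Sph)=v^*$. In \citet{CZJ}, $\mathrm D(\Sph)$ is called (DUAL), and $\mathrm D(\Upsilon)$ with $\Upsilon$ finite is called (DUAL(D)).

\begin{lemma}\label{lem:dual}
For every spanning set $\Upsilon\subseteq\Sph$, finite or not, $\mathrm D(\Upsilon)$ has an optimal solution and its value is $v(\Upsilon)$.
\end{lemma}

\begin{proof}
Let $p(\bu):=\inf\{\|\T\|_\Upsilon:\Aop(\T)=\bu\}$. This is finite on $\R^d$, since $\Aop$ is onto and $\Upsilon$ is spanning. It is subadditive (concatenate decompositions) and positively homogeneous (rescale the $\w_r$). The Hahn--Banach theorem states that any such function satisfies
\[
p(\bb)=\max\{\bm\lambda^\top\bb:\ \bm\lambda^\top\bu\le p(\bu)\ \ \forall\,\bu\in\R^d\}.
\]
For $\Z=\sum_\ell\lambda_\ell\A_\ell$ we have $\bm\lambda^\top\Aop(\T)=\la\Z,\T\ra$. So the condition on $\bm\lambda$ says that $\la\Z,\T\ra\le\|\T\|_\Upsilon$ for all $\T$. By \eqref{eq:polar}, this is feasibility for $\mathrm D(\Upsilon)$.
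\end{proof}

\begin{theorem}[{\citealp[Theorem~2]{CZJ}}]\label{thm:dualrep}
For $\T$ and $\Theta$ as in Theorem~\ref{thm:main}, $\|\T\|_*$ is the maximum of $\la\T,\Z\ra$ over all $\Z$ that satisfy \eqref{eq:lmi} with $\Upsilon=\Theta$.
\end{theorem}

\begin{proof}
By \eqref{eq:polar} and Lemma~\ref{lem:gram}, each such $\Z$ has $\la\T,\Z\ra\le\|\T\|_\Theta=\|\T\|_*$. Lemma~\ref{lem:dual}, with $\Upsilon=\Sph$, $\Aop$ the identity and $\bb=\T$, supplies one that attains equality.
\end{proof}

\section{The approximation ratio of a fixed discretization}\label{sec:fixed}

\subsection{An estimate for any finite spanning set}

For a finite spanning set $\Upsilon\subseteq\Sph$, the problem (PRIMAL(D)) of \citet{CZJ} is
\[
\mathrm P(\Upsilon):\qquad\min_{\T,\bm\Lambda}\Big\{\frac12\sum_{\x\in\Upsilon}\tr\bm\Lambda(\x):\
\T=\sum_{\x\in\Upsilon}\x\otimes\bm\Gamma(\x),\ \ \Aop(\T)=\bb,\ \ \bm\Lambda(\x)\succeq\bm0\ \ \forall\,\x\in\Upsilon\Big\}.
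\]
By Lemma~\ref{lem:gram} its value is $v(\Upsilon)$, which is finite. The minimum is attained, because $\T$ is a linear function of $\bm\Lambda$ and the trace has compact sublevel sets on the positive semidefinite cone.

\begin{lemma}\label{lem:sandwich}
Let $\Upsilon$ be finite and spanning. Let $\widehat\T$ be optimal for $\mathrm P(\Upsilon)$, let $(\bm\lambda,\Z)$ be optimal for $\mathrm D(\Upsilon)$, and let $\x^*$ maximize $\|\Z(\x)\|_\sigma$ over $\Sph$. Put $\alpha:=\max_{\x\in\Upsilon}|\x^\top\x^*|$. Then $(\alpha\bm\lambda,\alpha\Z)$ is feasible for $\mathrm D(\Sph)$, and
\begin{equation}\label{eq:sandwich}
\alpha\,v(\Upsilon)\le v^*\le\|\widehat\T\|_*\le v(\Upsilon)=\bm\lambda^\top\bb.
\end{equation}
\end{lemma}

\begin{proof}
Choose unit vectors $\y,\z$ with $\y^\top\Z(\x^*)\z=\|\Z\|_\sigma$, and write the linear form $\x\mapsto\y^\top\Z(\x)\z$ as $\x^\top\bg$. Its maximum over $\Sph$ is $\|\Z\|_\sigma$ and is attained at $\x^*$, so $\bg=\|\Z\|_\sigma\,\x^*$. By \eqref{eq:polar},
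\[
\|\Z\|_\sigma\,|\x^\top\x^*|=|\y^\top\Z(\x)\z|\le1\qquad\forall\,\x\in\Upsilon.
\]
Thus $\|\alpha\Z\|_\sigma\le1$, which is the asserted feasibility. Lemma~\ref{lem:dual}, applied to $\Upsilon$ and to $\Sph$, gives $\bm\lambda^\top\bb=v(\Upsilon)$ and $\alpha\bm\lambda^\top\bb\le v^*$. Finally, $\widehat\T$ is feasible for \eqref{prob:tnn}, and $\|\widehat\T\|_*\le\|\widehat\T\|_\Upsilon\le v(\Upsilon)$ by \eqref{eq:norm} and Lemma~\ref{lem:gram}.
\end{proof}

\subsection{The bound for hitting sets}

\begin{definition}[$\tau$-hitting set; \citealp{HHJL}]
Let $\tau\in(0,1]$. A finite set $\Upsilon\subseteq\Sph$ is \emph{$\tau$-hitting} if every unit vector has inner product at least $\tau$ with some member of $\Upsilon$. \hfill$\triangleleft$
\end{definition}

\begin{theorem}[{\citealp[Theorem~3]{CZJ}}]\label{thm:ratio}
Let $\Upsilon$ be $\tau$-hitting, let $\widehat\T$ solve $\mathrm P(\Upsilon)$ with value $\widehat V$, and let $\T^*$ solve \eqref{prob:tnn}. Then
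\[
\tau\|\widehat\T\|_*\le\tau\widehat V\le\|\T^*\|_*\le\|\widehat\T\|_*\le\widehat V.
\]
\end{theorem}

\begin{proof}
No unit vector is orthogonal to $\Upsilon$, so $\Upsilon$ is spanning. Apply \eqref{eq:sandwich}, in which $\alpha\ge\tau$, $v(\Upsilon)=\widehat V$ and $v^*=\|\T^*\|_*$.
\end{proof}

\section{Asymptotic optimality of the adaptive algorithm}\label{sec:adaptive}

The second method enlarges $\Upsilon$ by the point $\x^*$ of Lemma~\ref{lem:sandwich}. Every set it produces is finite and spanning, so all its subproblems have optimal solutions. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{The adaptive scheme of Chen, Zhang and Jiang}\label{alg}
\begin{algorithmic}[1]
\State Choose a basis $\Upsilon_0\subseteq\Sph$ of $\R^{n_1}$.
\For{$t=0,1,\dots$}
\State Find an optimal solution $(\bm\lambda_t,\Z_t)$ of $\mathrm D(\Upsilon_t)$.
\State Find a maximizer $\x_t$ of $\|\Z_t(\x)\|_\sigma$ over $\Sph$.
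\State If $\x_t\in\Upsilon_t$, stop and return an optimal tensor of $\mathrm P(\Upsilon_t)$.
\State Set $\Upsilon_{t+1}=\Upsilon_t\cup\{\x_t\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~6]{CZJ}}]\label{thm:conv}
Let $\T_t$ be any optimal tensor of $\mathrm P(\Upsilon_t)$. If Algorithm~\ref{alg} stops at iteration $t$, then $(\bm\lambda_t,\Z_t)$ solves $\mathrm D(\Sph)$ and $\T_t$ solves \eqref{prob:tnn}. If it never stops, then
\begin{enumerate}[label=(\roman*)]
\item every limit point of $(\bm\lambda_t,\Z_t)$ solves $\mathrm D(\Sph)$;
\item $\bm\lambda_t^\top\bb$ converges to $v^*$, the value of $\mathrm D(\Sph)$;
\item $\|\T_t\|_*$ converges to $v^*$, the value of \eqref{prob:tnn}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha_t:=\max_{\x\in\Upsilon_t}|\x^\top\x_t|\le1$. If the algorithm stops at iteration $t$, then $\alpha_t=1$, and both assertions follow from Lemma~\ref{lem:sandwich}.

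Suppose that it never stops. For $s<t$ we have $\x_s\in\Upsilon_t$, and hence
\begin{equation}\label{eq:sep}
\|\x_t\pm\x_s\|^2\ge2(1-\alpha_t).
\end{equation}
Given $\varepsilon>0$, the points $\x_t$ with $\alpha_t\le1-\varepsilon$ are therefore at least $\sqrt{2\varepsilon}$ apart. Since $\Sph$ is compact, there are only finitely many such $t$. Thus $\alpha_t\to1$, and \eqref{eq:sandwich} gives (ii) and (iii). A limit point of $(\bm\lambda_t,\Z_t)$ is also a limit point of $(\alpha_t\bm\lambda_t,\alpha_t\Z_t)$, so it lies in the closed feasible set of $\mathrm D(\Sph)$. Its objective value is $v^*$ by (ii), which proves (i).
\end{proof}

Counting the separated points makes the argument quantitative. The proof of the next result is in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
Let $\varepsilon\in(0,1)$. If Algorithm~\ref{alg} reaches an iteration $t\ge n_1\big(1+\sqrt{2/\varepsilon}\big)^{n_1-1}$, then
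\[
(1-\varepsilon)\|\T_t\|_*\le v^*\le\|\T_t\|_*.
\]
\end{proposition}

For fixed $n_1$ the bound is $O(\varepsilon^{-(n_1-1)/2})$. This is also the order of the number of points in the spherical grid of \citet{HJL} with hitting ratio $1-\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

With a quadratic cost on rank-one terms, the finite SDP representation of the tensor nuclear norm reduces to a change of variables and an elimination step. The guarantees for the fixed and the adaptive discretization are two uses of the estimate \eqref{eq:sandwich}.

As in \citet{CZJ}, the analysis assumes that Step~4 of Algorithm~\ref{alg} is solved exactly, which is NP-hard in general. Proposition~\ref{prop:rate} therefore bounds iterations and not running time. We do not know whether its exponent is sharp.

\appendix
\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
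The second inequality is part of \eqref{eq:sandwich}. Suppose that the first fails. For $s\le t$ we have $\Upsilon_s\subseteq\Upsilon_t$, so $v(\Upsilon_s)\ge v(\Upsilon_t)\ge\|\T_t\|_*$. With $\alpha_s$ as in the proof of Theorem~\ref{thm:conv}, \eqref{eq:sandwich} gives
\[
\alpha_s\,v(\Upsilon_s)\le v^*<(1-\varepsilon)\|\T_t\|_*\le(1-\varepsilon)\,v(\Upsilon_s).
\]
Hence $\alpha_s<1-\varepsilon$ for all $s\le t$.

Put $\rho:=\sqrt{\varepsilon/2}<1$. Inequality \eqref{eq:sep} holds for any two iterations that are executed, so the $2(t+1)$ points $\pm\x_0,\dots,\pm\x_t$ are more than $2\rho$ apart. The balls of radius $\rho$ around them are disjoint and lie in the shell $1-\rho\le\|\x\|\le1+\rho$. Comparing volumes and using the mean value theorem, we obtain
\[
2(t+1)\rho^{n_1}\le(1+\rho)^{n_1}-(1-\rho)^{n_1}\le2n_1\rho\,(1+\rho)^{n_1-1}.
\]
Thus $t+1\le n_1(1+1/\rho)^{n_1-1}$, contrary to the assumption on $t$.
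\end{proof}

\end{document}
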